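\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\ $\Box$\par\medskip}
\newcommand{\T}{\mathbf{T}}
\newcommand{\F}{\mathbf{F}}

\begin{document}

\title{\Large\bf A Short Correctness Proof for an Amended SLTNF-Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SLTNF-resolution, due to Shen, You and Yuan, adds loop cutting and tabling to
Global SLS-resolution. Their main theorem says that the two procedures give the
same answers and the same failures, for non-floundering queries to programs with
the bounded-term-size property. We show that this theorem is false as stated, even
for function-free programs under the left-most computation rule. We then make three
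amendments to the procedure and give a short proof of both parts of the theorem
for the amended version. The proof assumes that the computation rule is local and
that the size bound also covers the conditional answers that are now stored.
Examples show that neither assumption can be dropped.
\end{abstract}

\section{Introduction}

The well-founded semantics \cite{VRS} makes every ground atom of a logic program
true, false or undefined. Global SLS-resolution \cite{Prz,Ross} describes these
values top-down, but it is not an algorithm, because its derivations and its
recursion through negation may both be infinite. SLG-resolution \cite{CW} obtains
termination by tabling, and in doing so gives up the stack discipline of Prolog.

Shen, You and Yuan \cite{SYY} proposed {\em SLTNF-resolution} in order to have both
tabling and a stack. It cuts every loop, stores the answers found, and repeats the
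search until nothing new appears. Their main result \cite[Theorem 3.4]{SYY}
concerns a program with the bounded-term-size property and a non-floundering
query $A$. It asserts that
\begin{enumerate}
\item the table returned for $A$ holds exactly the answers of the SLS-tree for $A$;
\item that table is empty and marked complete exactly when the SLS-tree is failed.
\end{enumerate}
Soundness and completeness for the well-founded semantics are deduced from this.

The theorem cannot be proved in that form, since both assertions are false.
Example~\ref{ex1} gives two programs on which the procedure behaves identically,
although the query is undefined in one and false in the other. Example~\ref{ex2}
gives a positive program on which an answer is lost.

We prove assertions 1 and 2 for an amended procedure. It passes conditional answers
around positive loops, declares a sub-tree complete only if no loop leaves it, and
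postpones non-ground negative subgoals. We keep the two original hypotheses, with
the size bound read for the amended procedure. We also require the computation rule
to be {\em local}, as the rule of Prolog is. The proof in \cite{SYY} makes an
assumption of this kind tacitly, when it takes variant subgoals to have identical
sub-trees.

Our proof does not unroll loops, transform SLS-trees, or ask in which round an
answer appears. It compares each tree directly with finite derivations in which
negative subgoals are assumed. Positive loops are then handled by induction on
the length of a derivation, and negative loops by a descent on ranks within the
last round.

Section 2 recalls Global SLS-resolution and expresses it through these derivations.
Section 3 gives the counterexamples, the amendments and the proof. Section 4
discusses related work, and Section 5 concludes.

\section{Preliminaries and Global SLS-Resolution}

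We use the terminology of Lloyd \cite{Lloyd}. Fix a finite general logic program
$P$. A query is a single atom. Atoms and goals are identified up to variable
renaming, and clauses and stored answers are renamed apart before use.

A goal in a derivation is made up of the unsolved remainders of clause bodies. We
call a computation rule {\em local} if it selects from the most recently introduced
non-empty remainder, and its choice depends only on that remainder. Literals that
have been skipped or postponed count as removed. The left-most rule is local. Except
in Example~\ref{ex3}, we fix a local rule $R$.

We use locality in the following standard form. A selected atom $B$ is solved
completely before anything else is selected, and the selections made meanwhile do
not depend on the rest of the goal. Solving $B$ with computed instance $B'$
instantiates everything outside $B$ just as resolving $B$ with the unit clause $B'$
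does. So either operation can replace the other in a derivation.

\begin{definition}[SLS-trees \cite{Prz,Ross,SYY}]
{\em
The {\em SLS-tree} for $A$ has root $\leftarrow A$. A selected atom is resolved with
the clauses of $P$. A selected literal $\neg B$ gives a {\em flounder leaf} if $B$
is not ground. Otherwise the tree for $B$ is consulted. The node is a {\em failure
leaf} if that tree is successful, and a flounder leaf if it is floundered. The
literal is deleted if that tree is failed, and is skipped in the remaining case.
An empty goal is a {\em success leaf}. A non-empty goal of skipped literals is an
{\em undefined leaf}.

A tree is {\em successful} if it has a success leaf, {\em floundered} if it has a
flounder leaf and no success leaf, and {\em failed} if it has no success, undefined
or flounder leaf. As usual, the recursion is inductive. Each successful or failed
tree has an ordinal {\em level}, and already has its status when only the successful
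and failed trees of lower level are consulted and all other ground negative
subgoals are skipped.
}
\end{definition}

We also call an atom successful or failed when its tree is. An {\em SLS answer} for
$A$ is the instance of $A$ computed on a branch to a success leaf. The atom $A$ is
{\em non-floundering} if there is no flounder leaf in its tree or in any tree
consulted from it, directly or indirectly.

Let $WF(P)$ be the well-founded model of $P$, over the Herbrand universe enlarged by
a new constant and a new unary function symbol as in \cite{Ross}. The following
classical result is used only for Corollary~\ref{cor}.

\begin{theorem}[\cite{Prz,Ross}; see {\cite[Theorem 2.1]{SYY}}]
\label{sls}
Let $A$ be non-floundering. Then $WF(P)\models\forall(A\theta)$ if and only if
$A\theta$ is an instance of an SLS answer for $A$, and $WF(P)\models\neg\exists(A)$
if and only if $A$ is failed.
\end{theorem}

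\begin{definition}
{\em
An {\em argument} for an atom $B$ is a derivation of the empty goal from
$\leftarrow B$ via $R$, in which selected atoms are resolved with clauses of $P$ and
selected negative literals are simply deleted. Its {\em conclusion} is the computed
instance of $B$. Its {\em assumptions} are the atoms $C$ of the deleted literals
$\neg C$, as they stood when selected.
}
\end{definition}

Define increasing sets of ground atoms by recursion on the ordinal $\alpha$:
\begin{align*}
\T_\alpha&=\{B:\text{some argument for $B$ has all its assumptions in }
 \textstyle\bigcup_{\beta<\alpha}\F_\beta\},\\
\F_\alpha&=\{B:\text{every argument for $B$ has an assumption in }
 \textstyle\bigcup_{\beta<\alpha}\T_\beta\}.
\end{align*}
Let $\T$ and $\F$ be their unions. These are disjoint, since an atom in
$\T_\alpha\cap\F_\alpha$ would yield one in $\T_\beta\cap\F_\beta$ for some
$\beta<\alpha$. The {\em rank} of $B\in\T\cup\F$ is the least $\alpha$ with
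$B\in\T_\alpha\cup\F_\alpha$. Every other atom, ground or not, has rank $\infty$,
which exceeds all ordinals.

An argument is {\em valid} if all its assumptions are in $\F$, and {\em live} if none
is in $\T$. Valid arguments are live. For ground $B$,
\begin{equation}\label{fix}
\begin{aligned}
B\in\T&\iff B\text{ has a valid argument},\\
B\in\F&\iff B\text{ has no live argument}.
\end{aligned}
\end{equation}

\begin{lemma}\label{arg}
Let $A$ be non-floundering. Its SLS answers are the conclusions of its valid
arguments, and it is failed if and only if it has no live argument.
\end{lemma}

\begin{proof}
By induction on levels, successful ground atoms are in $\T$ and failed ones are in
$\F$. Indeed, a successful atom has an argument whose assumptions are failed at lower
levels, and every argument for a failed atom is stopped by an assumption that is
successful at a lower level.

Now follow an argument down the SLS-tree of a non-floundering atom. Only a
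successful assumption can stop it. If it is not stopped, it ends at a success leaf
when all its assumptions are failed, and at an undefined leaf otherwise. All success
and undefined leaves arise in this way, and all atoms consulted are non-floundering.

By induction on rank, a non-floundering atom is therefore successful if it is in
$\T$ and failed if it is in $\F$. In the first case, follow the argument that put it
in $\T$. In the second, no argument gets past its assumption in $\T$ of lower rank.
Thus an atom consulted from $A$ is successful exactly when it is in $\T$, and failed
exactly when it is in $\F$. The description of the leaves gives both claims.
\end{proof}

\section{SLTNF-Resolution}

We first recall the procedure of \cite{SYY}. An atom is {\em tabled} if it is the
query or its predicate lies on a cycle of the dependency graph of $P$. A tabled atom
$B$ has a table $TB_B$ of answers, which may be {\em marked} as complete. Other atoms
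are treated as having a table that stays empty and unmarked.

Resolving an atom with a clause makes it an {\em ancestor} of the body literals.
This relation is transitive and stays within one tree. A node whose selected atom
is a variant of one of its ancestors is a {\em descendant loop node}. The node where
that ancestor was selected is its {\em ancestor loop node}. The atoms selected at
such nodes are tabled.

A step is {\em conditional} if it adds a special symbol $u^*$ to the goal, whether or
not a copy is already there. This symbol is never selected. Let $B$ be the selected
atom at a node $M$. The {\em sub-tree} of $M$ consists of $M$ and the nodes below it
that select descendants of $B$. A path from $M$ that solves $B$ and its descendants
computes an instance of $B$, called an {\em answer at $M$}. The answer is {\em
conditional} if the path has a conditional step, and {\em plain} if it has none.
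(In \cite{SYY} these paths end at the temporarily undefined leaves and the success
leaves of the sub-tree.) A plain answer is {\em new} if it was not in $TB_B$ when
the tree was built.

\begin{definition}[SLTNF-trees \cite{SYY}]
\label{tree}
{\em
Given the tables, the {\em SLTNF-tree} for $A$ has root $\leftarrow A$ and is
expanded as follows.
\begin{enumerate}
\item A selected atom $B$ is resolved with each answer in $TB_B$. If $TB_B$ is
unmarked, then in addition a descendant loop node gets the leaf $LOOP$ as a child,
and any other node is resolved with the clauses of $P$.

\item A selected literal $\neg B$ gives a flounder leaf if $B$ is not ground.
Otherwise $B$ is {\em declared true} (the node is a failure leaf), {\em declared
false} ($\neg B$ is deleted) or {\em postponed} ($\neg B$ is replaced by $u^*$),
according to the first case that applies.
\begin{enumerate}
\item[(a)] If $TB_B$ is marked, $B$ is declared true if $B\in TB_B$ and false if
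$TB_B$ is empty.
\item[(b)] If $B$ is the root of the current tree or of an enclosing tree, it is
postponed.
\item[(c)] A subsidiary tree for $B$ is built from the same tables. If its root has
a plain answer, $B$ is declared true. Failing that, a flounder leaf in it makes the
current node a flounder leaf. Otherwise $B$ is declared false if the root has no
answer and no ancestor loop node of that tree has a new plain answer, and is
postponed in the remaining case.
\end{enumerate}
\end{enumerate}
}
\end{definition}

\begin{definition}[SLTNF-resolution \cite{SYY}]
\label{run}
{\em
Start with empty, unmarked tables. A {\em round} builds the tree for the query $A$
with all its subsidiary trees. It then stores the plain answers of tabled atoms, and
marks $TB_B$ if either
\begin{enumerate}
\item[(C1)] $B$ is ground and $B\in TB_B$, or
\item[(C2)] $B$ is selected at a node $M$ with no conditional answer, and for each
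descendant loop node in the sub-tree of $M$, the ancestor loop node has neither a
conditional answer nor a new plain answer.
\end{enumerate}
Rounds are repeated until one stores no new answer or marks $TB_A$. Then $TB_A$ is
returned.
}
\end{definition}

The next two examples refute \cite[Theorem 3.4]{SYY}. They use the left-most rule.
The programs are function-free and all their negative literals are ground, so the
hypotheses of that theorem hold.

\begin{example}\label{ex1}
{\em
Let $P_1$ be
\[
q\leftarrow p(X),e(X).\qquad p(b)\leftarrow p(Y).\qquad
p(a)\leftarrow\neg q.\qquad e(b).
\]
Let $P_2$ be $P_1$ without the fact $e(b)$. For both programs, the first round for the
query $q$ builds a single tree with two branches:
\[
\begin{array}{lllllll}
q&\Rightarrow&p(X),e(X)&\Rightarrow&p(Y),e(b)&\Rightarrow&LOOP,\\
q&\Rightarrow&p(X),e(X)&\Rightarrow&\neg q,e(a)&\Rightarrow&e(a),u^*
 \quad\mbox{(failure)}.
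\end{array}
\]
No answer is stored, so both runs stop and return the same table.

In $P_2$ the SLS-tree for $q$ is failed, because $e$ has no clause. In $P_1$ it is
not failed. If it were, $\neg q$ would be deleted, and the branch through $p(Y),e(b)$
and $\neg q,e(b)$ would succeed. Hence assertion 2 is wrong for one of the two
programs, whatever completion test is applied to this tree.

The procedure is also unsound. Add $t\leftarrow\neg q$ to $P_1$ and ask $t$. The tree
above is now subsidiary, and case (c) declares $q$ false (this is case 3(d)iii of
\cite[Definition 3.1]{SYY}). So $t$ is returned as an answer, although $q$ and $t$
are undefined in the well-founded model.
}
\end{example}

\begin{example}\label{ex2}
{\em
Ask $r(Z)$ of the positive program
\[
\begin{array}{lll}
r(a)\leftarrow p(X),e(X).\quad & r(b)\leftarrow s.\quad & s\leftarrow r(Y).\\
p(b)\leftarrow p(Y). & p(a). & e(b).
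\end{array}
\]
The only answer found in the first round is $p(a)$, for $p(X)$. The sub-tree for $s$
contains one descendant loop node. Its ancestor loop node is the root, which has no
answer. So (C2) marks the empty table $TB_s$, and $r(b)$ is never stored. But $r(b)$
is an SLS answer, so assertion 1 fails.
}
\end{example}

In the first example, the conditional answer $p(a)$ never reaches the loop. In the
second, a table is marked while it still depends on an unfinished computation above
it. Amendments (A1) and (A2) below remove these defects. Amendment (A3) is made
because an SLTNF-tree may go on past a postponed literal at which the SLS-tree stops,
and the non-floundering hypothesis says nothing about what is selected there.

\begin{definition}[Amended SLTNF-resolution]
\label{amended}
{\em
Call a node $M$ with a selected atom {\em closed} if, for each descendant loop node in
its sub-tree, the ancestor loop node is also in that sub-tree and has no new plain
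answer. Change Definitions~\ref{tree} and~\ref{run} as follows.
\begin{enumerate}
\item[(A1)] Each tree keeps its own set $U$, initially empty. When an ancestor loop
node selecting $B$ has a conditional answer $B'$, the pair $(B,B')$ enters $U$. Each
descendant loop node of that tree selecting $B$ is then also resolved with $B'$, by a
conditional step. The tree is extended in this way until $U$ is stable, and only then
is it used. The set $U$ is discarded with the tree.
\item[(A2)] Criterion (C2) becomes: $B$ is selected at a closed node with no
conditional answer.
\item[(A3)] If $\neg B$ is selected and $B$ is not ground, $B$ is postponed. There are
no flounder leaves.
\end{enumerate}
}
\end{definition}

From now on we consider the amended procedure. Note that case (c) declares $B$ false
exactly when the root of the subsidiary tree is closed and has no answer. In
Example~\ref{ex1}, the loop node now consumes $p(a)$ and reaches $e(b),u^*$, which
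separates $P_1$ from $P_2$. In Example~\ref{ex2}, the node for $s$ is not closed.

As in \cite{SYY}, the {\em bounded-term-size property} means that the terms in the
subgoals and stored answers of a run are bounded in size by a function of the size of
the query. Stored answers now include those in the sets $U$. Every function-free
program has this property.

\begin{theorem}\label{term}
Amended SLTNF-resolution terminates on programs with the bounded-term-size property.
\end{theorem}

\begin{proof}
Only finitely many atoms, say $K$, occur as subgoals or stored answers. Nested trees
have distinct roots, so they nest at most $K$ deep. The ancestors of a subgoal are
pairwise non-variant, so there are at most $K$ of them. Since clause bodies have
bounded length, so do branches, and each node has finitely many children. Finally,
each set $U$ can grow at most $K^2$ times, and so can the collection of tables.
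\end{proof}

Call the tables {\em correct} if
\begin{enumerate}
\item[(I1)] each answer in $TB_B$ is the conclusion of a valid argument for $B$, and
\item[(I2)] each marked $TB_B$ contains the conclusion of every live argument for $B$.
\end{enumerate}
Call a tree {\em correct} if it is built from correct tables, the atoms it declares
true are in $\T$, and the atoms it declares false are in $\F$. The next lemma is all
that we need about positive loops.

\begin{lemma}\label{key}
Let $M$ be a node with selected atom $B$ in a correct tree $\tau$.
\begin{enumerate}
\item Each answer at $M$ is the conclusion of an argument for $B$ in which every
assumption is in $\F$ or is postponed in $\tau$. Each plain answer is the conclusion
of a valid argument.
\item If $M$ is closed, the conclusion of each live argument for $B$ is an answer at
$M$. It is a plain answer if no assumption of the argument is postponed in $\tau$.
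\end{enumerate}
\end{lemma}

\begin{proof}
1. Take the path that computes the answer. By locality, we may replace each use of a
stored answer by an argument for it. For an answer from a table, (I1) provides a valid
argument. For a member of $U$, use induction on the order of entry into $U$: it came
from a path of $\tau$ that uses only earlier members. The negative subgoals on the
path itself have atoms that were declared false or postponed. A path without
conditional steps uses neither postponement nor $U$.

2. We prove the claim for all nodes $N$ that select an atom in the sub-tree of $M$,
by induction on the length of a live argument $\pi$ for that atom. If the atom's table
is marked, the claim follows from (I2). Two cases remain.

Suppose $N$ is resolved with the clauses of $P$. Apply the first clause of $\pi$ and
follow $\pi$ through its body. No negative literal stops us, since no assumption of
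$\pi$ is in $\T$. Each positive literal is selected in the sub-tree of $M$, and $\pi$
solves it by a shorter live argument. By induction the tree solves it with the same
instance, and by locality the next selection is again that of $\pi$. So we reach the
conclusion of $\pi$. If no assumption of $\pi$ is postponed in $\tau$, no conditional
step is needed.

Suppose $N$ is a descendant loop node. Its ancestor loop node lies in the sub-tree of
$M$ and is resolved with clauses. By the case just treated, the conclusion of $\pi$
is an answer there, and a plain one if no assumption is postponed. If it is plain, it
is in the table, because $M$ is closed. If it is conditional, it is in $U$. In either
case $N$ is resolved with it, which gives an answer of the same kind.
\end{proof}

\begin{theorem}\label{inv}
All tables and trees in a terminating run of amended SLTNF-resolution under a local
rule are correct.
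\end{theorem}

\begin{proof}
The initial tables are correct. Suppose a round starts with correct tables, and take
its trees from the innermost outwards. By (\ref{fix}), a declaration in case (a) is
right because of (I1) and (I2). A declaration in case (c) is right by Lemma~\ref{key},
applied to the root of the subsidiary tree: a plain answer gives a valid argument,
and a closed root without answers has no live argument. So all trees of the round are
correct.

Lemma~\ref{key}(1) gives (I1) for the answers now stored. A table marked by (C1)
satisfies (I2), since the only possible conclusion for a ground atom is that atom. A
table marked by (A2) satisfies (I2) by Lemma~\ref{key}(2), since all answers at the
closed node are plain and have been stored.
\end{proof}

\begin{theorem}\label{main}
Let $R$ be a local computation rule, $P$ a program with the bounded-term-size
property, and $A$ a non-floundering query. Let $TB_A$ be the table returned by
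amended SLTNF-resolution.
\begin{enumerate}
\item $TB_A$ is the set of SLS answers for $A$, up to variable renaming.
\item $TB_A$ is marked and empty if and only if the SLS-tree for $A$ is failed.
\end{enumerate}
\end{theorem}

\begin{proof}
The run terminates and its tables and trees are correct, by Theorems~\ref{term}
and~\ref{inv}. Let $V$ and $L$ be the sets of conclusions of the valid and of the
live arguments for $A$. By Lemma~\ref{arg}, $V$ is the set of SLS answers, and $A$ is
failed exactly when $L$ is empty. By (I1), $TB_A\subseteq V\subseteq L$. If $TB_A$ is
marked, (I2) makes these three sets equal, and both parts follow.

Suppose $TB_A$ is unmarked. Then the last round stored no new answer, so the root of
each of its trees is closed. Call a tree of this round {\em blocked} if it postpones
an atom of smaller rank than its root. An unblocked tree with root $B$ has two
properties.
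\begin{enumerate}
\item[(i)] {\em The conclusion of each valid argument for $B$ is a plain answer at the
root.} We may suppose that the assumptions have smaller rank than $B$. For non-ground
$B$ this is automatic, and for ground $B$ we take the argument that put $B$ in $\T$.
Then no assumption is postponed, and Lemma~\ref{key}(2) applies.

\item[(ii)] {\em If $B$ has no live argument, the root has no answer.} Here $B$ is
non-ground or in $\F$, so each argument for $B$ has an assumption in $\T$ of smaller
rank than $B$. That assumption is neither in $\F$ nor postponed, and
Lemma~\ref{key}(1) applies.
\end{enumerate}

We claim that the tree for the query is unblocked. If not, take a maximal chain of
blocked trees starting with it, each directly subsidiary to the one before, whose
roots have strictly decreasing ranks. The last tree postpones an atom $C$ of smaller
rank than all these roots. So $C$ is in $\T\cup\F$, hence ground, and case (b) does
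not apply to it. It was therefore postponed in case (c), and by maximality its
subsidiary tree is unblocked. But then $C$ is declared true by (i) if $C\in\T$, and
false by (ii) if $C\in\F$. This contradiction proves the claim.

Now (i) gives $V\subseteq TB_A$, which proves part 1. If $L$ were empty, then by (ii)
the closed root would have no answer, and (A2) would have marked $TB_A$. So in this
case both sides of part 2 are false.
\end{proof}

Combining this with Theorem~\ref{sls} gives soundness and completeness.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{main}, $WF(P)\models\forall(A\theta)$ if and only
if $A\theta$ is an instance of a member of $TB_A$, and $WF(P)\models\neg\exists(A)$ if
and only if $TB_A$ is marked and empty.
\end{corollary}

Our hypotheses differ from the wording of \cite{SYY} in two respects. The last two
examples show that both differences are needed.

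\begin{example}[Locality]\label{ex3}
{\em
In $P_1$, replace $p(a)\leftarrow\neg q$ by $p(a)\leftarrow d$ and add the fact $d$.
Let the rule select the left-most subgoal, except that it selects $e(a)$ in the goal
$d,e(a)$. The SLS-tree for $q$ is successful. In the SLTNF-tree, one branch ends at
$LOOP$ and the other fails at $d,e(a)$, before $p(X)$ is solved. So both the original
and the amended procedure return an empty table.
}
\end{example}

\begin{example}[The size bound]
{\em
Describe the transitions and halting configurations of a two-counter machine by unit
clauses for $step$ and $halt$. Let $c$ be the ground term for its initial
configuration, and add
\[
\begin{array}{ll}
q\leftarrow r(X),halt(X).\qquad & r(c)\leftarrow\neg s.\\
r(Y)\leftarrow r(X),step(X,Y).\qquad & s\leftarrow\neg s.
\end{array}
\]
Under the left-most rule, the original procedure finds no plain answer for $r$ and
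cuts the recursion after at most two uses of the recursive clause. Its terms are
therefore bounded. Yet $q$ is failed exactly when the machine never halts. So no
terminating algorithm satisfies assertion 2 for all programs whose {\em original}
left-most runs have bounded terms.
}
\end{example}

\section{Related Work}

The closest work is \cite{SYY}, which supplies the procedure and the form of
Theorem~\ref{main}. The proof of Theorem~\ref{term} is essentially the counting
argument given there. We know of no other proof of the main theorem of \cite{SYY},
and of no earlier report that it fails. The original proof removes negative loops from
SLS-trees, unrolls a family of positive loops to a finite depth, and matches depths
with rounds. Answer completion is justified separately, by considering what future
rounds could do. Here Lemma~\ref{key} serves for negation as failure, for answer
completion and for completeness, and no rounds are compared. The earlier
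SLT-resolution \cite{SLT} handles loops differently, and we make no claim about it.

The ideas behind the first two amendments are known. Conditional answers come from
SLG-resolution \cite{CW}. Ours do not record which literals were delayed, and they
need no simplification because they are discarded with their tree. Closed nodes play
the part of the top-most looping subgoals of Zhou, Sato and Shen \cite{ZSS}, who do
not complete a subgoal inside a loop before its top-most subgoal is complete.

The tools of the proof also have precedents. Arguments and the sets $\T$ and $\F$ are
a non-ground form of Dung's account of the well-founded semantics \cite{Dung}.
Induction on the length of a refutation is the classical way to prove tabling
complete for positive programs; see Tamaki and Sato \cite{TS} and Vieille
\cite{Vieille}. The term ``local'' is taken from the latter, although we also ask the
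rule to ignore the rest of the goal. Cutting negative loops at a repeated ancestor,
justified by ranks, occurs for ground programs in the SLX procedure of Alferes,
Dam\'asio and Pereira \cite{ADP}. What is added here is the counterexamples, the
amended procedure, and the combination of these tools into a short proof for it.

\section{Conclusions and Further Work}

SLTNF-resolution as published is neither sound nor complete for the well-founded
semantics. After three amendments it agrees exactly with Global SLS-resolution, for
local computation rules, non-floundering queries and programs with the
bounded-term-size property. The proof rests on one lemma about closed nodes and one
descent on ranks.

We have not studied efficiency. Amendment (A1) recomputes conditional answers in
every tree, and it would be useful to know how far they can be shared between trees
without the simplification machinery of SLG-resolution.

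\begin{thebibliography}{99}

\bibitem{ADP} J. J. Alferes, C. V. Dam\'asio and L. M. Pereira, A logic programming
system for nonmonotonic reasoning, {\em J. Automated Reasoning} 14 (1995) 93--147.

\bibitem{CW} W. Chen and D. S. Warren, Tabled evaluation with delaying for general
logic programs, {\em J. ACM} 43 (1996) 20--74.

\bibitem{Dung} P. M. Dung, On the acceptability of arguments and its fundamental role
in nonmonotonic reasoning, logic programming and $n$-person games, {\em Artificial
Intelligence} 77 (1995) 321--357.

\bibitem{Lloyd} J. W. Lloyd, {\em Foundations of Logic Programming}, 2nd ed.,
Springer, 1987.

\bibitem{Prz} T. C. Przymusinski, Every logic program has a natural stratification
and an iterated least fixed point model, {\em Proc. PODS}, 1989, 11--21.

\bibitem{Ross} K. A. Ross, A procedural semantics for well-founded negation in logic
programs, {\em J. Logic Programming} 13 (1992) 1--22.

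\bibitem{SYY} Y.-D. Shen, J.-H. You and L.-Y. Yuan, Enhancing Global SLS-resolution
with loop cutting and tabling mechanisms, arXiv:cs/0507035, 2005.

\bibitem{SLT} Y.-D. Shen, L.-Y. Yuan and J.-H. You, SLT-resolution for the
well-founded semantics, {\em J. Automated Reasoning} 28 (2002) 53--97;
arXiv:cs/0002016.

\bibitem{TS} H. Tamaki and T. Sato, OLD resolution with tabulation, {\em Proc. ICLP},
1986, 84--98.

\bibitem{VRS} A. Van Gelder, K. A. Ross and J. S. Schlipf, The well-founded semantics
for general logic programs, {\em J. ACM} 38 (1991) 620--650.

\bibitem{Vieille} L. Vieille, Recursive query processing: the power of logic, {\em
Theoretical Computer Science} 69 (1989) 1--53.

\bibitem{ZSS} N.-F. Zhou, T. Sato and Y.-D. Shen, Linear tabling strategies and
optimizations, {\em Theory and Practice of Logic Programming} 8 (2008) 81--109;
arXiv:0705.3468.

\end{thebibliography}

\end{document}
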